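# Sequential sum-of-squares programming with global approximation guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a region of attraction with a polynomial Lyapunov function is a nonconvex sum-of-squares problem, and the sequential methods in use are local. We propose a sequence of convex sum-of-squares problems that needs no initial guess and approximates the *global* optimum. Neither the approximation factor nor the bound on the number of convex problems depends on the vector field. The factor is $3n$ for quadratic Lyapunov functions in $n$ states and is polynomial in $n$ for every fixed degree. Raising the degree yields an approximation scheme in fixed dimension. We also prove that local solutions can be arbitrarily poor and that approximation within any constant factor is NP-hard.

## I. Introduction

Sum-of-squares programming [1], [2] turns a polynomial dissipation inequality into a semidefinite program, provided that the domain of the inequality is known. In the local analysis of nonlinear systems, that domain is a sublevel set of the unknown Lyapunov function. The resulting bilinear problems have been the standard means of estimating regions of attraction and reachable sets for two decades [3]–[5].

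These problems are usually treated by coordinate descent and bisection [5], [6]. Cunis and Legat [7] replaced such iterations by successive linearization. They proved convergence near a strongly regular solution under a contraction condition and left the global behavior open. The sequential quadratic method of Olucak and Cunis [8] is likewise analyzed locally. Neither analysis compares the computed estimate with the best one that the nonconvex problem admits. Branch-and-bound does make this comparison [9], but it has no polynomial bound on its effort, and general bilinear matrix inequalities are NP-hard [10].

An alternative is to use a convex hierarchy that converges to the region of attraction [11], [12]. The known degree bounds for such hierarchies and for converse Lyapunov theorems depend on the dynamics, for instance through Lipschitz constants and decay rates [13], [14]. They give no assurance that a system with a bilinear certificate of low degree can be analyzed at low cost.

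In this paper, we give such an assurance. Our algorithm imposes the dissipation inequality on a trial domain, which is a sublevel set of a Christoffel polynomial. Each convex problem either solves the nonconvex problem or provides a Lagrange multiplier from which the next domain is built. We prove that every trial domain lies inside the domain of *every* solution that has a certain reserve in its level, while a determinant grows geometrically. This has three consequences.

- For quadratic Lyapunov functions, the global optimum of the region-of-attraction problem in [7] is approximated within the factor $3n$. Up to logarithmic factors, this takes $O(n)$ convex problems.
- For Lyapunov functions of degree $d_0$ with a Gram matrix of order $N$, the factor is $3d_0^2N$. Up to logarithmic factors, this takes $O(d_0N)$ convex problems.
- If the degree is multiplied by $O(n\delta^{-1/2}\log(2d_0/\delta))$, the algorithm matches every certificate of degree $d_0$ that remains valid when its level is raised by the factor $1+\delta$.

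All three statements hold for every polynomial vector field, without regularity assumptions. To our knowledge, they are the first global approximation guarantees for this problem with polynomially many convex problems of polynomial size. We complement them by a planar example in which linearization stalls arbitrarily far from the optimum, and by a proof that approximation within $2^{(\log n)^{1-\mu}}$ is NP-hard for every $\mu\in(0,1)$.

Several of our tools are classical. Describing the domain and the Lyapunov function by different polynomials is common practice, see [15], and Christoffel polynomials are treated in [16]. Our update and its determinant potential are those of Wynn [17] and Fedorov [18] for D-optimal design, as analyzed by Khachiyan [19]. Reducing a dimensional factor by powers or Chebyshev polynomials is an idea of Barvinok [20], [21]. The closest result in control is the bound of Parrilo and Jadbabaie [22] on the joint spectral radius, where the dynamics are linear and no domain has to be found. Our contribution is to show that this rounding argument can locate the unknown domain of a nonconvex certificate.

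Section II collects the facts we need on polynomials and Section III states the problem. The algorithm is given in Section IV and its guarantees are proven in Section V. Section VI presents the planar example and the hard instances.

*Notation:* $\mathbb S_N^+$ is the cone of positive semidefinite matrices of order $N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The gradient of $v$ is the row $\partial_xv$, and $\log$ is the natural logarithm.

## II. Preliminaries

Let $x=(x_1,\ldots,x_n)$. We write $\Sigma$ for the cone of sums of squares of polynomials, and $\Sigma_d$ for its elements of degree at most $d$.

### A. Order & Composition

For polynomials, $\pi\succeq\pi'$ means $\pi-\pi'\in\Sigma$. This order is preserved by addition, by multiplication with elements of $\Sigma$, and by linear substitution of the variables.

**Lemma 1.** *If a univariate polynomial $F$ is nonnegative on $[0,\infty)$ and $v\in\Sigma$, then $F(v)\in\Sigma$.*

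*Proof.* Every such $F$ can be written as $F_0(t)+tF_1(t)$ with sums of squares $F_0$ and $F_1$ [23]. Substitute $t=v$. ∎

### B. Moments & Christoffel Polynomials

Fix an even degree $d_0=2k\ge2$. Let $\zeta$ be the vector of the
$$N=\binom{n+k}{n}-1$$
monomials in $x$ of degrees $1,\ldots,k$, and let $X$ be the span of the entries of $\zeta\zeta^\top$. The cone
$$C=\{\zeta^\top Q\zeta\mid Q\in\mathbb S_N^+\}=X\cap\Sigma$$
consists of the sums of squares of degree at most $d_0$ that vanish at the origin.

A functional $l\in X^*$ has the moment matrix $M(l)$ with entries $\langle l,\zeta_i\zeta_j\rangle$, so that $\langle l,\zeta^\top Q\zeta\rangle=\operatorname{tr}(M(l)Q)$. Thus $l$ belongs to the dual cone $C^*$ if and only if $M(l)\in\mathbb S_N^+$, and $M(l)=0$ only if $l=0$.

**Definition 1.** If $M(l)$ is positive definite, the *Christoffel polynomial* of $l$ is $\Lambda_l=\zeta^\top M(l)^{-1}\zeta$.

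**Lemma 2.** *If $M(l)$ is positive definite, then $\pi\preceq\langle l,\pi\rangle\Lambda_l$ for all $\pi\in C$.*

*Proof.* Write $\pi=\zeta^\top Q\zeta$ with $Q\in\mathbb S_N^+$, and let $M=M(l)$. The eigenvalues of $M^{1/2}QM^{1/2}$ are at most its trace, which is $\langle l,\pi\rangle$. Hence $\langle l,\pi\rangle M^{-1}-Q\in\mathbb S_N^+$. ∎

## III. Sum-of-squares Optimization

### A. Motivation

Let $\dot x=\phi(x)$ be a polynomial system with $\phi(0)=0$. Fix a positive definite quadratic form $p$, called the shape, and let $\varrho=\varepsilon\|x\|^2$ with $\varepsilon>0$. For a level $\iota\ge1$ and degrees $(d_0,d_1,d_2)$, consider the problem of maximizing $b>0$ over $v\in X$, $s_1\in\Sigma_{d_1}$, and $s_2\in\Sigma_{d_2}$ subject to
$$-\partial_xv\,\phi-\varrho\succeq s_2(\iota-v),\tag{1a}$$
$$1-v\succeq s_1(b-p),\tag{1b}$$
$$v\succeq\varrho.\tag{1c}$$
A feasible point proves that $\{v\le\iota\}$ is a compact invariant subset of the region of attraction, and that $\{p\le b\}\subset\{v\le1\}$. Feasibility is preserved when $b$ or $\iota$ is decreased. We denote the supremum of $b$ by $\beta(\iota)$, with $\beta(\iota)=0$ if there is no feasible point.

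For $\iota=1$, this is the problem solved in [5], [7], with the usual normalization $v(0)=0$. Its global optimum is $\beta(1)$. We call a level $\iota>1$ a *reserve*, because $v$ then decreases on a larger sublevel set than is needed to contain $\{p\le b\}$.

### B. Nonlinear feasibility problem

Our method applies to a wider class of problems. Let $\Xi$ be a convex set of tuples $(v,g_1,\ldots,g_J)$, where $v\in X$ and the $g_j$ are polynomials of bounded degree. The $g_j$, and their multipliers below, may depend on further free variables $w$. The problem with level $\iota$ is
$$\text{find }(v,g)\in\Xi,\ \sigma_j\in\Sigma_{d_2}\quad\text{s.t.}\quad g_j\succeq\sigma_j(\iota-v),\quad j=1,\ldots,J.\tag{2}$$
In applications, $\Xi$ is described by affine sum-of-squares constraints, possibly with auxiliary decision variables.

**Assumption 1.** There is a known $r>0$ with $\varepsilon r^2\le1$ such that every $(v,g)\in\Xi$ satisfies $v\succeq\varrho$, and $v\le1$ on the cube $[-r,r]^n$.

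For fixed $b$, problem (1) has the form (2). Here $g_1=-\partial_xv\,\phi-\varrho$, and $\Xi$ is defined by (1b) and (1c). Assumption 1 holds with $r^2=\min\{b/(n\bar p),1/\varepsilon\}$, where $\bar p$ is the largest eigenvalue of $p$.

Other choices are $g=\|w\|^2-\partial_xv\,\phi(x,w)$ for reachability under disturbances of bounded energy, and $g=v-v\circ\phi-\varrho$ for discrete-time systems. A state constraint corresponds to a fixed $g$, and a common Lyapunov function for several vector fields corresponds to $J>1$.

## IV. Sequential Programming

We aim to solve (2) with $\iota=1$. Define the sums of squares
$$\omega=\frac1{2k}\sum_{j=1}^k\varrho^j,\qquad h=\frac1{2k}\sum_{j=1}^k\sum_{i=0}^{j-1}\varrho^i,$$
which satisfy
$$\tfrac12-\omega=h(1-\varrho).\tag{3}$$
The term $\omega$ will allow us to treat solutions whose Gram matrices are singular. Set
$$K=\Big\lceil9kN\log\frac{16}{\varepsilon r^2}\Big\rceil,$$
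and let $l^0\in X^*$ be the mean value over $[-r,r]^n$. For $i=0,\ldots,K-1$, write $\Lambda^i=\Lambda_{l^i}$ and perform the following steps.

1. Solve the convex problem of finding $(v,g)\in\Xi$ and $\sigma_j\in\Sigma_{d_2}$ such that
$$g_j\succeq\sigma_j\big(\tfrac32-\Lambda^i\big),\quad j=1,\ldots,J,\tag{4a}$$
$$v+\omega\succeq\Lambda^i.\tag{4b}$$
If it is feasible, return $(v,g)$ with the multipliers $(1+h)\sigma_j$.

2. Otherwise, let $V^i$ be the convex set of those $v$ that are feasible when (4b) is dropped. If $V^i$ is empty, report failure. If it is not, take $l_+\in C^*$ such that
$$\langle l_+,v+\omega\rangle\le\langle l_+,\Lambda^i\rangle=2N\quad\text{for all }v\in V^i.\tag{5}$$

3. Set
$$l^{i+1}=\Big(1-\frac1{4N}\Big)l^i+\frac1{4N}\,l_+.\tag{6}$$

If nothing has been returned after $K$ iterations, report failure.

Problem (4) has the size of a linearization of (2), with one additional semidefinite block of order $N$. The functional $l_+$ is a certificate of its infeasibility. It can be obtained by maximizing $t$ subject to $v\in V^i$ and $v+\omega\succeq t\Lambda^i$, and scaling the Lagrange multiplier of the latter constraint. As in [7], we assume that each convex problem is solved exactly together with its multiplier, and we count these problems.

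## V. Theoretical Analysis

We first verify that the iteration is well defined and that its output is a valid certificate.

**Lemma 3.** *If (4) is infeasible and $V^i$ is nonempty, then some $l_+\in C^*$ satisfies (5). Moreover, every $M(l^i)$ is positive definite.*

*Proof.* The matrix $M(l^0)$ is positive definite because the cube has interior points. Suppose that $M(l^i)$ is positive definite.

The sets $V^i+\omega-\Lambda^i$ and $C$ are nonempty, convex, and disjoint in the finite-dimensional space $X$. Hence a nonzero functional $l$ separates them. As $C$ is a cone, we can choose the sign of $l$ so that it is nonnegative on $C$ and nonpositive on the first set. Then $M(l)\in\mathbb S_N^+$ is nonzero, and
$$\langle l,\Lambda^i\rangle=\operatorname{tr}\big(M(l^i)^{-1}M(l)\big)>0.$$
Scaling $l$ gives (5). By (6), $M(l^{i+1})$ is positive definite. ∎

**Lemma 4.** *Any returned point solves (2) with $\iota=1$ and multipliers of degree at most $d_2+d_0-2$.*

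*Proof.* By (4b), (3), and $v\succeq\varrho$,
$$\tfrac32-\Lambda^i\succeq(1-v)+\big(\tfrac12-\omega\big)=(1-v)+h(1-\varrho)\succeq(1+h)(1-v).$$
Multiplying by $\sigma_j$ and using (4a) gives $g_j\succeq(1+h)\sigma_j(1-v)$. The degree of $h$ is $d_0-2$. ∎

The next lemma is the reason why the algorithm is global. A solution with sufficient reserve is never excluded by the trial domain, even though that domain is chosen without knowledge of the solution.

**Lemma 5.** *Let $(v^\star,g^\star,\sigma^\star)$ solve (2) with $\iota=3N$. Then every iterate satisfies $v^\star\in V^i$ and*
$$\langle l^i,v^\star+\omega\rangle\le2N.\tag{7}$$

*Proof.* On the cube we have $\varrho\le v^\star\le1$, and therefore $\omega\le\frac12$. This proves (7) for $i=0$.

Suppose that (7) holds for some $i$. Lemma 2 gives $v^\star\preceq v^\star+\omega\preceq2N\Lambda^i$, so that
$$g_j^\star\succeq\sigma_j^\star(3N-v^\star)\succeq2N\sigma_j^\star\big(\tfrac32-\Lambda^i\big).$$
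Hence $v^\star\in V^i$. If the algorithm continues, (5) therefore yields $\langle l_+,v^\star+\omega\rangle\le2N$. By (6), inequality (7) holds for $i+1$. ∎

Progress is measured by the determinant of the moment matrix.

**Lemma 6.** *Each update satisfies $\det M(l^{i+1})\ge\frac98\det M(l^i)$.*

*Proof.* Let $\eta=1/(4N)$ and $G=M(l^i)^{-1/2}M(l_+)M(l^i)^{-1/2}$. Then $G\in\mathbb S_N^+$, and $\operatorname{tr}G=2N$ by (5). The ratio of the two determinants is
$$\det\big((1-\eta)I+\eta G\big)\ge(1-\eta)^N\det(I+\eta G)\ge(1-N\eta)(1+\eta\operatorname{tr}G)=\tfrac34\cdot\tfrac32.\qquad∎$$

These lemmas combine into the main result.

**Theorem 1.** *Let Assumption 1 hold, and suppose that (2) is feasible with $\iota=3N$. Then, after at most $K$ convex problems, the algorithm returns a solution of (2) with $\iota=1$ and multipliers of degree at most $d_2+d_0-2$.*

*Proof.* By Lemma 5, no set $V^i$ is empty. By Lemma 4, it remains to show that the iterate $l^K$ is never reached.

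The multinomial theorem gives $\omega=\zeta^\top W\zeta$, where $W$ is diagonal and its entry for the monomial $x^\alpha$ is at least $\varepsilon^{|\alpha|}/(2k)$. By (7),
$$\operatorname{tr}\big(M(l^i)W\big)=\langle l^i,\omega\rangle\le2N.$$
The inequality of arithmetic and geometric means then yields $\det(M(l^i)W)\le2^N$.

In the appendix we show that $\det M(l^0)\ge\prod_\alpha(r^2/4)^{|\alpha|}$. Since $\varepsilon r^2\le1$, it follows that
$$\det\big(M(l^0)W\big)\ge\Big(\frac{(\varepsilon r^2/4)^k}{2k}\Big)^N.$$
Together with Lemma 6 and $4k\le4^k$, these bounds give
$$\Big(\frac98\Big)^i\le\Big(\frac{16}{\varepsilon r^2}\Big)^{kN}$$
for every iterate $l^i$. As $\log\frac98>\frac19$, we conclude that $i<K$. ∎

In particular, a failure of the algorithm proves that the nonconvex problem with reserve $3N$ is globally infeasible.

We now turn to the region of attraction and show two ways of creating a reserve. The first is to shrink the certified set. Let
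$$\gamma=1\ \text{ if }d_0=2,\qquad\gamma=d_0^2\ \text{ otherwise}.$$

**Proposition 1.** *For all $\iota\ge1$, we have $\beta(\iota)\ge\beta(1)/(\gamma\iota)$.*

*Proof.* Let $(v,s_1,s_2,b)$ satisfy (1) with level one. Then $\iota v$ and $s_2$ satisfy (1a) and (1c) with level $\iota$. Put $\theta=(\gamma\iota)^{-1/2}$. We show that $\iota v$ satisfies (1b) with the value $\theta^2b$.

Every univariate polynomial $f$ of degree at most $k$ with $f(0)=0$ satisfies
$$|f(\theta)|\le\sqrt\gamma\,\theta\max_{[-1,1]}|f|.$$
For $k=1$ this is immediate. In general, it follows by integrating Bernstein's inequality $|f'(t)|\le k(1-t^2)^{-1/2}\max_{[-1,1]}|f|$, because $k\arcsin\theta\le2k\theta$.

On this finite-dimensional space, the unit ball of the dual norm is the convex hull of the signed point evaluations. Hence there are finitely many $t_j\in[-1,1]$ and $c_j\in\mathbb R$, independent of $f$, such that
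$$f(\theta)=\sum_jc_jf(t_j),\qquad A:=\sum_j|c_j|\le\iota^{-1/2}.$$

Write $v=\|Z\|^2$, where $Z$ is a vector of polynomials of degree at most $k$ with $Z(0)=0$. Set $Z_j=\operatorname{sign}(c_j)Z(t_jx)$, so that $Z(\theta x)=\sum_j|c_j|Z_j$. Then
$$A\sum_j|c_j|\,v(t_jx)-v(\theta x)=\sum_{j<j'}|c_jc_{j'}|\,\|Z_j-Z_{j'}\|^2\in\Sigma.$$
The weights $\nu_j=\iota A|c_j|$ sum to at most one. Using (1b) and $p(t_jx)=t_j^2p(x)$, we obtain
$$1-\iota v(\theta x)\succeq\sum_j\nu_j\big(1-v(t_jx)\big)\succeq\sum_j\nu_js_1(t_jx)(b-t_j^2p)\succeq\Big(\sum_j\nu_jt_j^2s_1(t_jx)\Big)(b-p).$$
Replacing $x$ by $x/\theta$ gives (1b) for $\iota v$ and $\theta^2b$, with a multiplier in $\Sigma_{d_1}$. ∎

The second way keeps the certified set and raises the degree. It works because a Chebyshev polynomial enlarges the reserve exponentially in its degree, whereas the number of monomials grows polynomially.

For $\delta\in(0,1]$, let $L=\log(2d_0/\delta)$, and let $m$ be the least odd integer with $m\ge1+8nL/\sqrt\delta$. The *lifted problem* is (1) with $\varepsilon/2$ in place of $\varepsilon$ and with the degrees
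$$\big(md_0,\ d_1+(m-1)d_0,\ d_2+(m-1)d_0\big).$$
Since $m\le3+8nL/\sqrt\delta$, its number of monomials satisfies
$$N_m=\binom{n+mk}{n}-1\le\Big(e\Big(1+\frac{mk}n\Big)\Big)^n\le\Big(\frac{ek(8L+4)}{\sqrt\delta}\Big)^n.\tag{8}$$

**Proposition 2.** *If the value $b$ is feasible for (1) with level $1+\delta$, then it is feasible for the lifted problem with level $3N_m$.*

*Proof.* Let $(v,s_1,s_2,b)$ be feasible with $\iota=1+\delta$. Let $T$ be the Chebyshev polynomial of the first kind of degree $(m-1)/2$, and define
$$F(t)=\frac12\int_0^t\big(1+T(2u-1)^2\big)\,du.$$
This polynomial has degree $m$ and satisfies $F(0)=0$, $F(1)\le1$, and $F'\ge\frac12$. Moreover, $F'\le1=F'(1)$ on $[0,1]$, and $F'$ is increasing on $[1,\infty)$. Thus each of the polynomials
$$F(t)-\frac t2,\qquad G(t)=\frac{F(t)-F(1)}{t-1},\qquad R(t)=F(t)-F(\iota)-F'(\iota)(t-\iota)$$
is nonnegative on $[0,\infty)$. Set
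$$\hat v=F(v),\qquad\hat s_1=s_1G(v),\qquad\hat s_2=s_2F'(v)/F'(\iota).$$
These have the required degrees. By Lemma 1, the multipliers are sums of squares and $\hat v\succeq v/2\succeq\varrho/2$. Direct expansion gives
$$1-\hat v-\hat s_1(b-p)=G(v)\big[1-v-s_1(b-p)\big]+1-F(1)$$
and
$$-\partial_x\hat v\,\phi-\frac\varrho2-\hat s_2\big(F(\iota)-\hat v\big)=F'(v)\big[-\partial_xv\,\phi-\varrho-s_2(\iota-v)\big]+\big(F'(v)-\tfrac12\big)\varrho+\hat s_2R(v).$$
Both right-hand sides belong to $\Sigma$. The lifted problem is therefore feasible with level $F(\iota)$, and it remains to prove $F(\iota)\ge3N_m$.

For $y\ge0$ we have $T(1+2y)\ge\frac12(1+2\sqrt y)^{(m-1)/2}$. Integrating over $y\in[\delta/4,\delta]$ gives
$$F(1+\delta)\ge\frac{3\delta}{32}\big(1+\sqrt\delta\big)^{m-1}.$$
By (8) and $L=\log(4k/\delta)\ge\log4$,
$$\log\frac{32N_m}\delta\le n\big(2L+1+\log2+\log(8L+4)\big)\le8nL\log2.$$
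The second inequality holds at $L=\log4$ and extends to larger $L$ by comparing derivatives. Finally, $\log(1+\sqrt\delta)\ge\sqrt\delta\log2$ implies $8nL\log2\le(m-1)\log(1+\sqrt\delta)$. Hence $F(1+\delta)\ge3N_m$. ∎

We can now compare the output of the algorithm with the global optimum.

**Theorem 2.** *Let $\phi$ be any polynomial vector field with $\phi(0)=0$.*

*(a) For every positive $b<\beta(1)/(3\gamma N)$, the algorithm returns a feasible point of (1) with level one, value $b$, and degrees $(d_0,d_1,d_2+d_0-2)$. It solves at most*
$$\Big\lceil9kN\log\frac{16n\bar p}{\varepsilon b}\Big\rceil$$
*convex problems. For $d_0=2$, the factor $3\gamma N$ equals $3n$ and no degree is increased.*

*(b) Let $\delta\in(0,1]$. For every positive $b<\beta(1+\delta)$, and in particular for every positive $b<\beta(1)/((1+\delta)\gamma)$, the algorithm applied to the lifted problem certifies that $\{p\le b\}$ lies in the region of attraction. It solves at most*
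$$\Big\lceil9mkN_m\log\frac{32n\bar p}{\varepsilon b}\Big\rceil$$
*convex problems. For fixed $n$, both $mkN_m$ and the size of these problems are polynomial in $d_0$, $d_1$, $d_2$, $\deg\phi$, and $1/\delta$.*

*Proof.* In both cases $b$ is feasible for (1). Hence $\varrho\le1$ on $\{p\le b\}$, and Assumption 1 holds with $r^2=b/(n\bar p)$.

In case (a), Proposition 1 gives $b<\beta(3N)$, and Theorem 1 applies. In case (b), Proposition 2 allows us to apply Theorem 1 to the lifted problem. The second range of $b$ follows from Proposition 1. The claim on the size follows from (8) and the degrees of the lifted problem. ∎

Every value below the respective threshold is a success, so a failure at $b$ proves that the threshold is at most $b$. Bisection on $b$ therefore reaches or exceeds the threshold up to any prescribed tolerance, and it also provides an upper bound on $\beta(1)$. For $d_0=2$, part (b) matches the best quadratic certificate within the factor $1+\delta$.

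## VI. Examples

We construct two kinds of systems. The first shows that no result like Theorem 2 holds for local solutions. The second shows that an efficient method at unchanged degree must lose a factor that grows with the dimension, unless P = NP.

### A. A poor local solution

Consider the planar system $\dot x=-x+\psi(x)$ with
$$\psi(x)=\begin{pmatrix}-3x_1^3\\28x_1^3-59x_1^2x_2+42x_1x_2^2-8x_2^3\end{pmatrix}.$$
Take $p=\|x\|^2$, $\iota=1$, $d_0=2$, any $d_1\ge0$ and $d_2\ge2$, and $\varepsilon\in(0,1]$. Write $\lambda=1+\varepsilon/2$.

**Proposition 3.** *For this system, $\beta(1)\ge1/(17\varepsilon)$. Nevertheless, the point*
$$v_0=\lambda\|x\|^2,\qquad s_1=\lambda,\qquad s_2=2\|x\|^2,\qquad b_0=1/\lambda<1\tag{9}$$
*is a local maximizer of (1). For $(d_1,d_2)=(0,2)$, it is also the unique solution of the problem obtained by linearizing (1) at (9).*

*Proof.* The function $v=\varepsilon(17x_1^2+x_2^2)$ satisfies
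$$-\partial_xv\,\phi=2v+2\varepsilon\Big[x_1^2\big(51x_1^2-28x_1x_2+\tfrac{31}8x_2^2\big)+8x_2^2\big(x_2-\tfrac{21}8x_1\big)^2\Big].$$
The inner quadratic form is positive definite. Hence $v$ is feasible with $s_2=0$, $s_1=17\varepsilon$, and $b=1/(17\varepsilon)$.

Next, $x^\top\psi=\|x\|^4-q^2$ with $q=(x_1-3x_2)(2x_1-x_2)$. At (9), the difference between the two sides of (1a) equals $2\lambda q^2$, and (1b) holds with equality. So (9) is feasible.

Let $v=v_0-x^\top Dx$, with $D$ symmetric, be feasible with a value $b\ge b_0$. Then $D\in\mathbb S_2^+$ by (1b). Let $u\ne0$ be a zero of $q$. Evaluating (1a) at $u/\sqrt{v(u)}$ gives
$$2\lambda\|u\|^4-2u^\top D\psi(u)\le v(u)\big(2v(u)-\varepsilon\|u\|^2\big).$$
Substituting $v(u)=\lambda\|u\|^2-u^\top Du$ and using $1+\lambda\ge2$, we obtain
$$u^\top D\big(2\|u\|^2u-\psi(u)\big)\le(u^\top Du)^2.\tag{10}$$
The vector in parentheses is $(141,-323)$ for $u=(3,1)$, and $(13,6)$ for $u=(1,2)$. Adding the first instance of (10) to $30$ times the second yields
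$$30\|D\|\le\operatorname{tr}\left(D\begin{pmatrix}813&66\\66&37\end{pmatrix}\right)\le850\|D\|^2,$$
since both eigenvalues of the displayed matrix exceed $30$. Thus either $\|D\|\ge3/85$, or $D=0$ and $b=b_0$. This proves local optimality.

On the circle $v_0=1$, the linearized constraints imply
$$1-v\ge\lambda(b-b_0),\qquad-\partial_xv\,\phi-\varrho+2\|x\|^2(v-v_0)\ge0.$$
For $b\ge b_0$, the first inequality gives $D\in\mathbb S_2^+$, and the second gives (10) with zero on the right-hand side. Hence $v=v_0$ and $b=b_0$.

For $(d_1,d_2)=(0,2)$, the multipliers are then determined as well. The condition $(\lambda-s_1)(b_0-p)\in\Sigma$ forces $s_1=\lambda$. The condition
$$2\lambda q^2+\big(2\|x\|^2-s_2\big)(1-v_0)\in\Sigma,$$
considered near the origin, forces $2\|x\|^2-s_2$ to be a positive semidefinite quadratic form. This form vanishes on both lines of $\{q=0\}$, because $1-v_0$ changes sign on them. It is therefore zero. ∎

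Up to scaling, $v_0$ is the usual Lyapunov function of the linearized dynamics, which is the customary initial guess. With the value $\varepsilon=10^{-6}$ used in [7], successive linearization started at (9) stays below $b=1$. By Theorem 2(a), the algorithm of Section IV certifies $b=9800$ at the same degrees.

### B. Hard instances

We use the following result of Dinur and Safra [24]. Consider a Boolean formula that is a conjunction of *clauses*, where each clause is a disjunction of *terms* and each term is a conjunction of unnegated variables. Let $\mathrm{OPT}$ be the least number of true variables in a satisfying assignment. For every fixed $\mu\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$ within $2^{(\log\ell)^{1-\mu}}$, where $\ell$ is the length of the formula.

**Theorem 3.** *Fix $\mu\in(0,1)$ and a rational $\varepsilon\in(0,1]$. Given a quintic vector field $\phi$ and a diagonal shape $p$, both with rational coefficients, it is NP-hard to approximate $\beta(1)$ at the degrees $(2,0,4)$ within the factor $2^{(\log n)^{1-\mu}}$.*

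*Proof.* From a formula we construct an instance with $n=O(\ell)$ and
$$\frac1{2\,\mathrm{OPT}}\le\beta(1)\le\frac{17}{\mathrm{OPT}}.\tag{11}$$
The theorem then follows from the cited result with $\mu/2$ in place of $\mu$.

*Construction.* We may assume that terms are nonempty and, by repetition, that each clause has at least three terms. Different occurrences of a term are treated as distinct. Arrange the terms of each clause in a cycle, and write $\tau'$ for the successor of the term $\tau$.

Introduce one state with index $0$, one state for each Boolean variable $i\in\mathcal I$, and two states $z(\tau)$ and $a(\tau)$ for each term. Let $n$ be the number of states and write $y_j=x_j^2$. We may assume $\varepsilon\le1/n$, because the instance $(\phi,p,\varepsilon/n^2)$ has the same optimum as $(\phi(nx)/n,\,p(nx),\,\varepsilon)$.

For a vector of weights $P\in\mathbb R^n$, define
$$\begin{aligned}E(P,y)={}&y_0\Big[\Big(P_0-\sum_{i\in\mathcal I}P_i\Big)y_0^2+\sum_{i\in\mathcal I}P_i(y_0-y_i)^2\Big]\\&+\sum_\tau\sum_{i\in\tau}\big(P_i-P_{z(\tau)}\big)\,y_i\,y_{z(\tau)}\\&+\sum_\tau y_{a(\tau)}\,y_{a(\tau')}\Big[P_{a(\tau)}y_{z(\tau)}+4P_{a(\tau')}\big(1-y_{z(\tau)}\big)\Big].\end{aligned}$$
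The coefficient of each $P_j$ is divisible by $y_j$. Thus $E=\sum_jP_jy_je_j(y)$ with polynomials $e_j$ of degree at most two. Put
$$B=n4^n,\qquad t=\frac1{8nB},\qquad\Gamma=\frac{32}{\varepsilon t^3},\qquad\phi_j=-x_j\Big(1+\frac\Gamma2e_j(y)\Big).$$
Let $p$ have the weight $4^n$ on the states $a(\tau)$ and the weight one on all others. These data can be computed in polynomial time. For $v=\sum_jP_jy_j$, they give
$$-\partial_xv\,\phi=2v+\Gamma E(P,y).$$

*Lower bound.* Take an optimal assignment and select one satisfied term in each clause. Choose the weights as follows.

- Set $P_i=1$ for true variables, $P_i=\varepsilon$ for the others, and $P_0=\sum_{i\in\mathcal I}P_i\le2\,\mathrm{OPT}$.
- For a selected term, set $P_{z(\tau)}=P_{a(\tau)}=1$.
- For every other term, set $P_{z(\tau)}=\varepsilon$ and, going backwards around the cycle, $P_{a(\tau)}=4P_{a(\tau')}$.

Then $\varrho\preceq v\preceq2\,\mathrm{OPT}\cdot p$. Hence (1b) and (1c) hold with $b=1/(2\,\mathrm{OPT})$ and $s_1=1/b$.

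The first two lines of $E$ are sums of squares in $x$. In the third line, the bracket of an unselected term is a positive constant. For a selected term we have $y_{z(\tau)}\preceq v$, so its bracket is $\succeq4P_{a(\tau')}(1-v)$. Therefore (1a) holds with
$$s_2=4\Gamma\sum_{\tau\text{ selected}}P_{a(\tau')}\,y_{a(\tau)}\,y_{a(\tau')}\in\Sigma_4.$$

*Upper bound.* Let $v$ be any feasible quadratic form, not necessarily diagonal, with value $b$. As $\mathrm{OPT}\le n$, we may assume $b>1/n$. Then $v\le p/b\le B\|x\|^2$. The diagonal coefficients $P_j$ of $v$ satisfy $P_j\ge\varepsilon$ and $P_0\le1/b$.

Call $y\ge0$ *admissible* if $v\le1$ at all points $(\pm\sqrt{y_j})_j$. At these points, $\partial_xv\,\phi\le0$ by (1a). Averaging over the signs removes the off-diagonal coefficients of $v$ and gives
$$2\sum_jP_jy_j+\Gamma E(P,y)\ge0,\qquad\sum_jP_jy_j\le1.$$
Hence every admissible $y$ satisfies
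$$E(P,y)\ge-\frac2\Gamma=-\frac{\varepsilon t^3}{16}.\tag{12}$$
All $y\in[0,t]^n$ are admissible, since $nBt\le1$. We apply (12) three times, with the unspecified entries of $y$ equal to zero.

1. Taking $y_0=y_i=t$ for all $i\in\mathcal I$ gives $\sum_{i\in\mathcal I}P_i\le P_0+\varepsilon/16\le\frac{17}{16}P_0$.
2. Taking $y_i=y_{z(\tau)}=t$ for one $i\in\tau$ gives $P_i\ge P_{z(\tau)}-\frac1{16}$.
3. Suppose that $P_{z(\tau)}\le\frac18$, and take $y_{z(\tau)}=2$ and $y_{a(\tau)}=y_{a(\tau')}=t$. This point is admissible, since the triangle inequality gives $\sqrt v\le\sqrt{2P_{z(\tau)}}+\sqrt{2Bt}\le1$. Here $E=t^2(2P_{a(\tau)}-4P_{a(\tau')})$, so that $P_{a(\tau)}\ge2P_{a(\tau')}-\varepsilon/32>P_{a(\tau')}$.

The last inequality cannot hold all around a cycle. Each clause therefore has a term with $P_{z(\tau)}>\frac18$, and all variables of that term have $P_i>\frac1{16}$. Setting the variables with $P_i>\frac1{16}$ to true thus satisfies the formula, and
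$$\mathrm{OPT}\le16\sum_{i\in\mathcal I}P_i\le17P_0\le17/b.$$
This completes the proof of (11). ∎

## VII. Conclusions

The nonconvexity caused by an unknown sublevel set can be overcome by a short sequence of convex problems, at a loss that depends only on the dimension and the degree. Local optimality gives no such guarantee, even for a planar system with a global quadratic Lyapunov function. The output of our algorithm is feasible, so it can also serve as the starting point for the local methods of [7], [8].

Our bounds count exactly solved convex problems. We have not analyzed their bit complexity or tested the method numerically. For $d_0>2$, the factor $1+\delta$ refers to the level of the Lyapunov function, and the factor proven for $b$ is $(1+\delta)d_0^2$. It remains open to close the gap between Theorems 2 and 3, and to treat control synthesis, where the feedback law introduces a second bilinearity.

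## Appendix

We prove the bound on $\det M(l^0)$ used in Theorem 1. Order the monomials in $\zeta$ by degree. The determinant is the product, over all $\alpha$, of the squared distance from $x^\alpha$ to the span of its predecessors, measured in the mean-square norm on $[-r,r]^n$.

Let $\pi_\alpha$ be the product of the monic Legendre polynomials of degrees $\alpha_1,\ldots,\alpha_n$ on $[-r,r]$. Every predecessor of $x^\alpha$ has a smaller exponent in some variable and is therefore orthogonal to $\pi_\alpha$. The inner product of $x^\alpha$ and $\pi_\alpha$ equals the squared norm of $\pi_\alpha$. Hence the squared distance is at least this squared norm, which is
$$\prod_{i=1}^n\frac{(4r^2)^{\alpha_i}}{(2\alpha_i+1)\binom{2\alpha_i}{\alpha_i}^2}\ge\Big(\frac{r^2}4\Big)^{|\alpha|}.$$
The last step uses $(2j+1)\binom{2j}j^2\le16^j$. This holds for $j=0$, and passing from $j$ to $j+1$ multiplies the left-hand side by $4(2j+1)(2j+3)/(j+1)^2\le16$.
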